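# The Optimal Sample Complexity of Private Learning from Human Response Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rasch model is a standard tool for learning item parameters from binary human responses, which are often sensitive. Nguyen and Zhang (2023) proved an entrywise error bound for a spectral estimator and proposed a private version of it. How accurate a private estimator can be has remained open.

We answer this question up to constant factors under user-level pure differential privacy. Suppose each of $m$ items is shown to each user with probability $p\ge 1/m$. The number of users necessary and sufficient for entrywise error $\alpha$ at privacy level $\epsilon\le1$ is
$$\Theta\left(\frac{\log m}{p\alpha^2}+\frac{\sqrt{mp}+\log m}{p\epsilon\alpha}+\frac{m\log(1/\alpha)}{\epsilon}\right).$$
At high accuracy, protecting all $mp$ responses of a user therefore costs a factor $\sqrt{mp}$ rather than $mp$, and approximate privacy offers no improvement. A polynomial-time variant loses only logarithmic factors in the privacy terms. We also determine the sample complexity of private top-$K$ recovery.

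The main tool is a new selection mechanism, analyzed through the marginal law of its output. It also removes a term polynomial in the dimension from the bound of Hopkins et al. (2023) for purely private Gaussian mean estimation in $\ell_\infty$.

## 1 INTRODUCTION

Item response theory (IRT) explains answers to tests, surveys and rating tasks through latent traits of people and items. In the Rasch model (Rasch, 1960), user $l$ has ability $\theta^*_l$, item $i$ has difficulty $\beta^*_i$, and
$$\Pr(X_{li}=1)=\sigma(\theta^*_l-\beta^*_i),\qquad \sigma(x)=\frac1{1+e^{-x}}.\tag{1}$$
An analyst would like to publish an accurate estimate of every $\beta^*_i$ while revealing little about any user.

Without privacy, this problem is well understood. With $n$ users, $m$ items and sampling probability $p$, the spectral algorithm of Nguyen and Zhang (2022) has entrywise error $O(\sqrt{\log m/(np)})$ under sufficiently dense sampling (Nguyen and Zhang, 2023). Yang and Ma (2024) obtained a comparable guarantee under sparse sampling. With privacy, two basic questions remain.

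**The Cost of Many Responses.** Nguyen and Zhang (2023) add discrete Gaussian noise to pairwise counts. Their guarantee recovers the non-private rate when $n\gtrsim m^2/(p\epsilon)^2$, under concentrated differential privacy, and has no matching lower bound. Zhou et al. (2025) fit IRT models privately by adding Gaussian noise to clipped gradients. For pairwise comparisons, Cai et al. (2025) obtain optimal private rates when each person makes a bounded number of comparisons. Their noise grows linearly with that number, and in IRT one person may answer hundreds of items.

**The High-Privacy Regime.** Nguyen and Zhang (2023) leave accurate estimation at very small $\epsilon$ as an open problem. It was not known how much of the difficulty comes from the algorithm and how much from the privacy constraint.

**Our Contributions.** We settle both questions up to constant factors under pure differential privacy.

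- In Section 3, we prove matching upper and lower bounds for entrywise estimation and for top-$K$ recovery. They hold for all $\epsilon\le 1$, all $p\ge1/m$ and arbitrary bounded abilities, with no logarithmic gaps.
- In Section 4, we develop the private mean estimator behind the entrywise upper bound. It has the square-root scaling usually associated with Gaussian noise, yet it satisfies pure privacy. We also give a polynomial-time version.

## 2 PROBLEM DESCRIPTION & THE PRIVATE BALANCING ALGORITHM

There are $n$ users and $m\ge2$ items. The parameters are deterministic, with $\mathbf 1^\top\beta^*=0$ and $|\theta^*_l|,|\beta^*_i|\le B$ for a known constant $B\ge1$. Each entry of $X\in\{0,1,*\}^{n\times m}$ is observed independently with known probability $p$, and $*$ marks a missing entry. Observed responses are independent and follow (1).

We write $k=mp$ and assume throughout that $k\ge1$, $0<\epsilon\le1$ and $0<\alpha\le1/4$. Positive constants $c,C$ depend only on $B$ unless stated otherwise, and may change between lines.

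**Definition 2.1** (Dwork et al., 2006). An algorithm $\mathcal M$ is $(\epsilon,\delta)$-differentially private (DP) if
$$\Pr(\mathcal M(X)\in E)\le e^\epsilon\Pr(\mathcal M(X')\in E)+\delta$$
for all events $E$ and all $X,X'$ that differ in one row. When $\delta=0$, it is *purely* private, or $\epsilon$-DP.

This protects a user's responses and also the set of items that the user answered. An $\epsilon$-DP algorithm satisfies $\epsilon^2/2$-concentrated DP (Bun and Steinke, 2016), so our upper bounds apply to that notion too.

**The Balancing Algorithm.** Given a current estimate $\beta$, we convert row $l$ into a *sign vector* $\xi_l\in\{-1,0,1\}^m$. Following Yang and Ma (2024), order the observed items uniformly at random. Pair the first with the second, the third with the fourth, and so on. For each resulting ordered pair $(i,j)$, let
$$R_{lij}=\frac{X_{lj}(1-X_{li})e^{\beta_j}-X_{li}(1-X_{lj})e^{\beta_i}}{e^{\beta_i}+e^{\beta_j}},\tag{2}$$
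and draw $\xi_{li}\in\{\pm1\}$ with mean $R_{lij}/B$. Every other observed item receives a fair sign, and unobserved items receive $0$. All these draws are independent.

The numerator of (2) is one term of the balance equation that the spectral algorithm solves. The mean of the sign vectors measures how far $\beta$ is from balance. Our algorithm repeatedly estimates this mean and corrects $\beta$. As in CoinPress (Biswas et al., 2020), each round shrinks a bound on the current error.

Let $\eta=\sigma(-2B)\sigma'(4B)/(12B)$ and $r_h=(1-\eta)^h$. Let $H$ be the least integer with $2Br_H\le\alpha$.

> **Algorithm 1: The Private Balancing Algorithm**
>
> **Input:** Responses $X$, sampling probability $p$, privacy level $\epsilon$, accuracy $\alpha$.
> **Output:** Estimate $\hat\beta$.
>
> 1. Set $\beta=0$. Form disjoint groups of users indexed by $h=0,\dots,H-1$, with the sizes given in Section A.4.
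> 2. For $h=0,\dots,H-1$, form the sign vectors of group $h$ at the current $\beta$. Apply the estimator of Theorem 4.2 with $r=r_h$ to obtain $\hat\mu$, and set $\beta\leftarrow\beta+\hat\mu$.
> 3. Return $\hat\beta=\beta-(\mathbf 1^\top\beta/m)\mathbf 1$.

## 3 SHARP ANALYSIS OF PRIVATE ESTIMATION

All proofs are in the supplementary materials.

### 3.1 Entrywise Error Bound

Define
$$N(\alpha,\epsilon)=\frac{\log m}{p\alpha^2}+\frac{\sqrt{mp}+\log m}{p\epsilon\alpha}+\frac{m\log(1/\alpha)}{\epsilon}.\tag{3}$$

**Theorem 3.1.** *Algorithm 1 is $\epsilon$-DP. If $n\ge C\,N(\alpha,\epsilon)$, then $\|\hat\beta-\beta^*\|_\infty\le\alpha$ with probability at least $1-m^{-10}$.*

Theorem 3.4 shows that each term of (3) is necessary. To read the result as an error rate, suppose $n\epsilon\ge Cm\log(2mp)$. The last term of (3) is then inactive, and the optimal entrywise error is of order
$$\sqrt{\frac{\log m}{np}}+\frac{\sqrt{mp}+\log m}{np\epsilon},\tag{4}$$
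provided this is below a small constant. In this range privacy is free, up to constants, exactly when
$$n\gtrsim\frac1{\epsilon^2}\left(\frac m{\log m}+\frac{\log m}p\right).$$
The sufficient condition of Nguyen and Zhang (2023) is $n\gtrsim m^2/(p\epsilon)^2$.

The numerator $\sqrt k+\log m$ in (4) can be compared with that of standard mechanisms. On sums of $k$-sparse sign vectors, Laplace noise gives $k\log m$. Gaussian noise gives $\sqrt{k\log m\log(1/\delta)}$ and requires $\delta>0$.

The proof of Theorem 3.1 also allows entry $(l,i)$ to be observed with an unknown probability $p_{li}\in[p/B,p]$, which may depend on the user's ability.

The estimator of Theorem 3.1 samples subsets of items, and its direct implementation takes exponential time. This can be avoided at a logarithmic cost.

**Theorem 3.2.** *There is an $\epsilon$-DP variant of Algorithm 1 that runs in polynomial time on every input and has the accuracy guarantee of Theorem 3.1 whenever*
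$$n\ge C\left[\frac{\log m}{p\alpha^2}+\frac{\log^2n}{\epsilon}\left(\frac{\sqrt{mp}}{p\alpha}+m\right)\right].$$

### 3.2 Top-$K$ Recovery Guarantee

Let $1\le K\le m/2$, and let $S^*$ be the set of $K$ items with the largest parameters. Assume the $K$-th and $(K+1)$-th largest parameters differ by at least $\Delta\in(0,1]$.

One could recover $S^*$ by estimating every parameter to within $\Delta/4$. Under privacy this is wasteful when $K$ is small. We instead use a tournament in the style of private hypothesis selection (Bun et al., 2019). Let $c_l(S)$ be the number of positive responses of user $l$ to items in $S$. For sets of size $K$, define
$$\operatorname{loss}(S)=\max_{|S'|=K}\sum_{l=1}^n\operatorname{sign}\big(c_l(S)-c_l(S')\big),$$
where $\operatorname{sign}(0)=0$. Draw $\hat S$ with probability proportional to $\exp(-\epsilon\operatorname{loss}(S)/4)$. Put
$$N_K(\Delta,\epsilon)=\frac{\log m}{p\Delta^2}+\frac{\sqrt{Kp}\,\log(em/K)+\log m}{p\epsilon\Delta}+\frac{K\log(em/K)}\epsilon .$$

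**Theorem 3.3.** *The estimator $\hat S$ is $\epsilon$-DP. If $n\ge C\,N_K(\Delta,\epsilon)$, then $\hat S=S^*$ with probability at least $1-m^{-10}$.*

The first term is the non-private threshold of Nguyen and Zhang (2023). When $mp$ is bounded, the terms involving $K$ are dominated, and the threshold has the form found by Cai et al. (2025) for pairwise comparisons. The dependence on $K$ appears only when users give many responses.

### 3.3 Lower Bounds

Both lower bounds hold even when all abilities are known to be zero.

**Theorem 3.4.** *Let $0\le\delta\le\epsilon/(3m)$. Suppose an $(\epsilon,\delta)$-DP estimator satisfies $\|\hat\beta-\beta^*\|_\infty\le\alpha$ with probability at least $9/10$ for every admissible $\beta^*$. Then*
$$n\ge c\left(\frac{\log m}{p\alpha^2}+\frac{\sqrt{mp}+\log m}{p\epsilon\alpha}\right).$$
*If $\delta=0$, then $n\ge c\,N(\alpha,\epsilon)$.*

When $\alpha\log(1/\alpha)\le1/\sqrt{mp}$, the second term of (3) dominates the third. In that regime the sample complexity is $\Theta(N(\alpha,\epsilon))$ for every $\delta\in[0,\epsilon/(3m)]$, so relaxing pure privacy gains only a constant factor.

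**Theorem 3.5.** *Suppose an $\epsilon$-DP estimator recovers $S^*$ with probability at least $9/10$ for every admissible $\beta^*$ with gap at least $\Delta$. Then $n\ge c\,N_K(\Delta,\epsilon)$.*

The lower bounds adapt the established packing and fingerprinting methods. The new ideas are in the upper bounds.

## 4 THE PRIVATE MEAN ESTIMATOR

### 4.1 Entrywise Estimation from Sign Vectors

**Definition 4.1.** A random vector $\xi\in\{-1,0,1\}^m$ is *$r$-biased* if there is a random variable $D$ with two properties.

1. $D$ determines the support $T$ of $\xi$. The events $\{i\in T\}$ are independent and each has probability at most $p$.
2. Given $D$, the signs $(\xi_i)_{i\in T}$ are independent, and $|\mathbb E[\xi_i\mid D]|\le r$.

For independent $r$-biased vectors $\xi_1,\dots,\xi_n$, not necessarily identically distributed, the target is
$$\mu=\frac1{np}\sum_{l=1}^n\mathbb E\xi_l\in[-r,r]^m .$$

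**Theorem 4.2.** *Fix $\eta\in(0,1)$, and let $r\in(0,1]$ and $t\ge1$. There is an $\epsilon$-DP estimator with the following property. If its inputs are independent and $r$-biased, and*
$$n\ge C_\eta\, t\left(\frac{\log m}{pr^2}+\frac{\sqrt{mp}+\log m}{p\epsilon r}+\frac m\epsilon\right),\tag{5}$$
*then $\|\hat\mu-\mu\|_\infty\le\eta r$ with probability at least $1-(2m)^{-t}$.*

Near-optimal purely private estimators are known for Euclidean and total variation error (Bun et al., 2019; Hopkins et al., 2023; Singhal, 2023). Those guarantees allow the error to concentrate on one coordinate. For the $\ell_\infty$ error of an $m$-dimensional Gaussian mean in a ball of radius $R$, Hopkins et al. (2023, Appendix E) obtain the sample bound
$$\tilde O\left(\frac{\log m}{\alpha^2}+\frac{m^{2/3}}{\alpha\epsilon^{2/3}}+\frac{\sqrt m}{\alpha\epsilon}+\frac{m\log R}{\epsilon}\right).$$
Theorem 4.2 removes the second term and the hidden logarithms from the third.

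**Corollary 4.3.** *The mean of $\mathcal N(\vartheta,I_m)$ with $\|\vartheta\|_\infty\le B$ can be estimated under $\epsilon$-DP to $\ell_\infty$ error $\alpha$, with probability at least $1-m^{-10}$, from*
$$C\left(\frac{\log m}{\alpha^2}+\frac{\sqrt m}{\alpha\epsilon}+\frac{m\log(1/\alpha)}\epsilon\right)$$
*samples.*

For example, at $\epsilon=1$ and $\alpha=m^{-1/2}$, the bound improves from $\tilde O(m^{7/6})$ to $O(m\log m)$.

### 4.2 The Sine Mechanism

The basic task is to select the coordinates whose means exceed given thresholds $\tau_1,\dots,\tau_m$, knowing that at most $s\ge1$ of them do. For $\gamma\in(0,1/4]$, set
$$\Lambda=1+\sqrt{sp}+rsp,\qquad\lambda=\gamma/\Lambda,\qquad\kappa=\gamma\min\{\epsilon,r/\lambda\}.$$
The *sine mechanism* draws a set $\hat F\subseteq[m]$ of size at most $s$ with probability proportional to $e^{U(F)}$, where
$$U(F)=\kappa\sum_{l=1}^n\sin\Big(\lambda\sum_{i\in F}\xi_{li}\Big)-\kappa np\sin\lambda\sum_{i\in F}\tau_i .\tag{6}$$
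This is an exponential mechanism (McSherry and Talwar, 2007). Replacing a row changes $U$ by at most $2\kappa$, so it is $4\kappa$-DP, and $4\kappa\le\epsilon$.

The sine bounds the influence of an arbitrary user. For a typical user the signs largely cancel, and the sine stays in its nearly linear range. This cancellation is the source of the square root in (3).

Call $i$ *high* if $\mu_i\ge\tau_i+27\gamma r$, and *low* if $\mu_i\le\tau_i-27\gamma r$. A *mistake* is a high coordinate outside $\hat F$ or a low coordinate inside it.

**Lemma 4.4.** *Suppose the inputs are independent and $r$-biased, and at most $s$ coordinates are not low. For every $W\subseteq[m]$,*
$$\Pr(\text{the set of mistakes is }W)\le e^{-x|W|},\qquad x=\tfrac12np\gamma^3r\min\{r,\epsilon/\Lambda\}.$$

The usual analysis of an exponential mechanism fixes the data and compares total scores, which is too coarse to detect a single wrong coordinate. We fix the output and average over the data. Privacy implies that conditioning on the output barely changes the law of any one row. Jensen's inequality then compares the probabilities of two outputs that differ in one coordinate. The posterior viewpoint is borrowed from the study of generalization by Jung et al. (2020).

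To prove Theorem 4.2, we apply the mechanism repeatedly, each time correcting a much smaller set of wrong coordinates. Correcting the few worst answers is a known way to remove logarithms under approximate privacy (Steinke and Ullman, 2016; Ghazi et al., 2021). Lemma 4.4 makes it work under pure privacy and sparse sampling.

### 4.3 Polynomial Time via a Concave Score

For computation, we replace sets by vectors $v\in[-\lambda,\lambda]^m$ and the sine by a truncated square. Define
$$G(v)=\max_{V\succeq vv^\top,\ \operatorname{tr}V\le m}\left\{\sum_{l=1}^n\min\Big(1,\tfrac14+\langle v,\xi_l\rangle+\xi_l^\top V\xi_l\Big)-\omega\operatorname{tr}V\right\}.\tag{7}$$
We draw $v$ with density proportional to $e^{\kappa G(v)}$ and return $\hat\mu=2rv/\lambda$. Section D gives the values of $\lambda,\kappa,\omega$ used here.

Combining a semidefinite score with log-concave sampling follows Hopkins et al. (2022). The useful feature of (7) is that, on typical data, the maximum is attained at $V=vv^\top$. The score is then explicit, and the posterior argument controls each coordinate.

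**Theorem 4.5.** *In the setting of Theorem 4.2, suppose every coordinate belongs to each support with probability exactly $p$. Put $\ell=(t+3)\log(2m)$ and $L=\ell+\log n$. A polynomial-time $\epsilon$-DP estimator attains the same conclusion if*
$$n\ge C_\eta\,\ell\left(\frac1{pr^2}+\frac{\sqrt{kL}+L}{p\epsilon r}+\frac m\epsilon\right).\tag{8}$$

## 5 ETHICAL DISCUSSIONS

Our privacy guarantees hold for every dataset, whether or not it follows the Rasch model. They assume a trusted curator. Accuracy does depend on the model, so its fit should be checked before the estimates inform decisions about people. The lower bounds also show that small studies cannot combine very strong privacy with accurate calibration of every item.

## 6 CONCLUSION

We have determined, up to constants, the sample complexity of entrywise estimation and of top-$K$ recovery in the Rasch model under user-level pure differential privacy. At high accuracy, the estimation result is also sharp under approximate privacy.

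The results are theoretical. The constants are large, and we report no experiments. We do not know whether the logarithmic loss in Theorem 3.2 is necessary, or whether the top-$K$ threshold can be attained in polynomial time. The sharp rate for $\delta>0$ also remains open when the last term of (3) dominates.

## References

- Acharya, J., Sun, Z., and Zhang, H. (2021). Differentially private Assouad, Fano, and Le Cam. *ALT*.
- Applegate, D. and Kannan, R. (1991). Sampling and integration of near log-concave functions. *STOC*.
- Bassily, R., Smith, A., and Thakurta, A. (2014). Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*.
- Biswas, S., Dong, Y., Kamath, G., and Ullman, J. (2020). CoinPress: Practical private mean and covariance estimation. *NeurIPS*.
- Bun, M., Kamath, G., Steinke, T., and Wu, Z. S. (2019). Private hypothesis selection. *NeurIPS*.
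- Bun, M. and Steinke, T. (2016). Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*.
- Bun, M., Ullman, J., and Vadhan, S. (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.
- Cai, T. T., Chakraborty, A., and Wang, Y. (2025). Optimal differentially private ranking from pairwise comparisons. arXiv:2507.09388.
- Cai, T. T., Wang, Y., and Zhang, L. (2023). Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152.
- Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
- Ghazi, B., Kumar, R., and Manurangsi, P. (2021). On avoiding the union bound when answering multiple differentially private queries. *COLT*.
- Hardt, M. and Talwar, K. (2010). On the geometry of differential privacy. *STOC*.
- Hopkins, S. B., Kamath, G., and Majid, M. (2022). Efficient mean estimation with pure differential privacy via a sum-of-squares exponential mechanism. *STOC*.
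- Hopkins, S. B., Kamath, G., Majid, M., and Narayanan, S. (2023). Robustness implies privacy in statistical estimation. *STOC*. arXiv:2212.05015.
- Jung, C., Ligett, K., Neel, S., Roth, A., Sharifi-Malvajerdi, S., and Shenfeld, M. (2020). A new analysis of differential privacy's generalization guarantees. *ITCS*.
- Karwa, V. and Vadhan, S. (2018). Finite sample differentially private confidence intervals. *ITCS*.
- McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.
- Nguyen, D. and Zhang, A. Y. (2022). A spectral approach to item response theory. *NeurIPS*.
- Nguyen, D. and Zhang, A. Y. (2023). Optimal and private learning from human response data. *AISTATS*. arXiv:2303.06234.
- Rasch, G. (1960). *Probabilistic Models for Some Intelligence and Attainment Tests*.
- Singhal, V. (2023). A polynomial time, pure differentially private estimator for binary product distributions. arXiv:2304.06787.
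- Steinke, T. and Ullman, J. (2016). Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality*.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.
- Yang, Y. and Ma, C. (2024). Random pairing MLE for estimation of item parameters in Rasch model. arXiv:2406.13989.
- Zhou, B., Luo, N., and Ji, F. (2025). Federated item response models: A gradient-driven privacy-preserving framework for distributed psychometric estimation. arXiv:2506.21744.

---

# SUPPLEMENTARY MATERIALS

## A Proofs of Entrywise Error Guarantee

### A.1 Preliminaries

Consider a mechanism with positive output density or mass function $Q(o\mid\xi)$, where $\xi=(\xi_1,\dots,\xi_n)$. Define the marginal law of the output and the posterior expectation by
$$P(o)=\mathbb E\,Q(o\mid\xi),\qquad \mathbb E_o[f]=\mathbb E[f\,Q(o\mid\xi)]/P(o).$$

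**Lemma A.1.** *Let the rows be independent and $r$-biased. Suppose $\log Q(o\mid\xi)$ changes by at most $\epsilon_1\le1$ when a row is replaced, and by at most $\epsilon_2\le1$ when one entry is negated. Fix $o,l,i$, and let $f$ be a function of $(\xi_{lj})_{j\ne i}$ with $|f|\le1$. Then:*

- (a) $\big|\mathbb E_o[|\xi_{li}|f]-\mathbb E[|\xi_{li}|f]\big|\le2p\epsilon_1$.
- (b) $\big|\mathbb E_o[\xi_{li}f]-\mathbb E[\xi_{li}f]\big|\le2p(\epsilon_2+\epsilon_1r)$.
- (c) *$\mathbb E_o\phi\le e\,\mathbb E\phi$ for every nonnegative function $\phi$ of $\xi_l$.*

*Proof.* Define $g(z)$ by setting row $l$ equal to $z$ in $Q(o\mid\xi)/P(o)$ and averaging over the other rows. By independence, $\mathbb E_o\phi(\xi_l)=\mathbb E[g(\xi_l)\phi(\xi_l)]$.

We have $\mathbb Eg(\xi_l)=1$ and $g(z)\le e^{\epsilon_1}g(z')$ for all $z,z'$. Hence $g\le e$ and $|g-1|\le2\epsilon_1$, which gives (a) and (c).

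For (b), let $D_l$ and $T_l$ be as in Definition 4.1. Condition on $D_l$ and $(\xi_{lj})_{j\ne i}$, and suppose $i\in T_l$. Let $\nu\in[-r,r]$ be the conditional mean of $\xi_{li}$, and let $g_\pm$ be the values of $g$ at $\xi_{li}=\pm1$. The conditional expectation of $(g-1)\xi_{li}$ is
$$\frac{g_+-g_-}2+\nu\left(\frac{g_++g_-}2-1\right).$$
Since $|g_+-g_-|\le e(1-e^{-\epsilon_2})\le e\epsilon_2$, this is at most $2\epsilon_2+2\epsilon_1r$ in absolute value. Multiply by $f$ and use $\Pr(i\in T_l)\le p$. ∎

### A.2 Analysis of the Sine Mechanism

*Proof of Lemma 4.4.* Negating one entry changes $U$ by at most $2\kappa\lambda$. Accounting for the normalizing constant, Lemma A.1 applies with $\epsilon_1=4\kappa$ and $\epsilon_2=4\kappa\lambda$. We will use $\kappa\le\gamma$ and $\kappa\lambda\le\gamma r$.

**Step 1: The posterior mean of an increment.** Fix $F_0$ with $|F_0|<s$, a coordinate $i\notin F_0$, and $F_1=F_0\cup\{i\}$. For a row $l$, put $y=\lambda\sum_{j\in F_0}\xi_{lj}$. Because $\xi_{li}\in\{-1,0,1\}$,
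$$\frac{\sin(y+\lambda\xi_{li})-\sin y}{\sin\lambda}=\xi_{li}\cos y-\tan(\lambda/2)\,|\xi_{li}|\sin y.\tag{9}$$
Let $Z=|T_l\cap F_0|$. It is independent of $\{i\in T_l\}$, and $\mathbb EZ\le sp$. Conditional independence of the signs gives
$$\mathbb E[|y|\mid D_l]\le\lambda(\sqrt Z+rZ),\qquad|\mathbb E[\sin y\mid D_l]|\le\lambda rZ.$$
For the second bound, write $\nu_j=\mathbb E[\xi_{lj}\mid D_l]$, so that
$$\mathbb E[e^{\mathrm iy}\mid D_l]=\prod_{j\in T_l\cap F_0}(\cos\lambda+\mathrm i\nu_j\sin\lambda).$$
All factors have modulus at most one. By telescoping, the product is within $\lambda rZ$ of the real number $\cos^Z\lambda$.

Using $1-\cos y\le|y|$ and $\tan(\lambda/2)\le\lambda$, we obtain
$$|\mathbb E[\xi_{li}\cos y]-\mathbb E\xi_{li}|\le pr\lambda(\sqrt{sp}+rsp)\le p\gamma r,$$
$$\tan(\lambda/2)\,\big|\mathbb E[|\xi_{li}|\sin y]\big|\le pr\lambda^2sp\le p\gamma r.$$
By Lemma A.1, replacing $\mathbb E$ with $\mathbb E_o$ changes the expectations of the two terms in (9) by at most $16p\gamma r$ and $8p\gamma r$. Summing over rows, for every output $o$,
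$$\left|\frac{\mathbb E_o[U(F_1)-U(F_0)]}{\kappa np\sin\lambda}-(\mu_i-\tau_i)\right|\le26\gamma r.\tag{10}$$

**Step 2: Comparing two outputs.** For any allowed sets $F,F'$, we have $Q(F'\mid\xi)=Q(F\mid\xi)e^{U(F')-U(F)}$. Take expectations and apply Jensen's inequality:
$$\frac{P(F')}{P(F)}=\mathbb E_F\,e^{U(F')-U(F)}\ge\exp\big(\mathbb E_F[U(F')-U(F)]\big).$$
Since $\sin\lambda\ge\lambda/2$, we have $\kappa np\sin\lambda\cdot\gamma r\ge x$. By (10), adding a high coordinate or deleting a low one multiplies $P$ by at least $e^x$, provided both sets are allowed.

**Step 3: Removing all mistakes.** Suppose $F$ has mistake set $W$. First delete its low coordinates one at a time, then add the missing high coordinates. Every intermediate set has size at most $s$, because at most $s$ coordinates are not low. Therefore $P(F)\le e^{-x|W|}P(F\triangle W)$. The map $F\mapsto F\triangle W$ is injective, so summing over such $F$ proves the lemma. ∎

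### A.3 From Selection to Mean Estimation

*Proof of Theorem 4.2.* Constants in this proof depend on $\eta$.

**The estimator.** Let $s_j=\lfloor me^{1-2^j}\rfloor$, and let $J$ be the first index with $s_J=0$. Then $s_0=m$ and $2^J\le2\log(em)$. Define
$$\gamma_j=\frac\eta{500}\max\{(j+1)^{-2},(J-j)^{-2}\}\quad(0\le j<J),\qquad a_j=56r\sum_{j'<j}\gamma_{j'}.$$
Note that $a_J\le\eta r/2$.

Take a grid $\mathcal T\subset[-r,r]$ of $O(1/\eta)$ levels, containing both endpoints and with spacing at most $\eta r/2$. For each $\tau\in\mathcal T$, we maintain a guess $z\in\{\pm1\}^m$ of the signs of $\mu_i-\tau$. Start from $z=\mathbf 1$, and run stages $j=0,\dots,J-1$:

1. Draw a batch of $n_j$ unused rows uniformly at random.
2. Run the sine mechanism on the vectors $(-z_i\xi_{li})_{i\in[m]}$ of this batch. Use $s=s_j$, $\gamma=\gamma_j$ and thresholds $\tau_i=-z_i\tau+a_j+28\gamma_jr$.
3. Negate $z_i$ for each selected $i$.

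Let $\hat\mu_i$ be the largest level whose final guess is $z_i=1$, or $-r$ if there is none.

Each row enters at most one call, and that call is $\epsilon$-DP for any values of the earlier outputs. The estimator is therefore $\epsilon$-DP.

**Batch sizes.** Choose $t'\le Ct$ such that $3m|\mathcal T|J(2m)^{-t'}\le(2m)^{-t}$. Set
$$n_j=\left\lceil\frac{4(t'+2)2^j}{\gamma_j^3}\left(\frac1{pr^2}+\frac{1+\sqrt{s_jp}}{p\epsilon r}+\frac{s_j}\epsilon\right)+\frac{2t'\log(2m)}{\gamma_j^2}\right\rceil .$$
At stage $j$, Lemma 4.4 then has $x\ge(t'+2)2^{j+1}$. The definition of $\gamma_j$ gives
$$\sum_j\frac{2^j}{\gamma_j^3}\le C\sum_j2^j(J-j)^6\le C\log m,$$
$$\sum_j\frac{2^j}{\gamma_j^3}\sqrt{\frac{s_j}m}\le C\sum_j2^j(j+1)^6e^{-2^{j-1}}\le C,$$
$$\sum_j\frac{\log(2m)}{\gamma_j^2}\le CJ^5\log m\le Cm.$$
Since $s_j/m\le\sqrt{s_j/m}$, condition (5) supplies enough rows for all batches.

**The batch means.** Each batch is marginally a uniform sample of rows, and the numbers $\mathbb E\xi_{li}/p$ lie in $[-r,r]$. Apply Hoeffding's inequality for sampling without replacement, with a union bound over $i$. The target mean of a stage-$j$ batch is within $\gamma_jr$ of $\mu$ in $\ell_\infty$, except with probability $2m(2m)^{-t'}$. Condition on a choice of batches for which all these bounds hold. This choice is independent of the data.

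**The invariant.** Fix a level $\tau$, and put $d_i=-z_i(\mu_i-\tau)$. A positive $d_i$ is the amount by which the guess $z_i$ is wrong. We show that, before stage $j$,
$$|\{i:d_i>a_j\}|\le s_j.\tag{11}$$
This is trivial for $j=0$. Condition on the earlier stages and assume (11).

In stage $j$, the mean of coordinate $i$ minus its threshold is within $\gamma_jr$ of $d_i-a_j-28\gamma_jr$. So $i$ is low if $d_i\le a_j$, and high if $d_i>a_{j+1}$. In particular, Lemma 4.4 applies.

Selecting $i$ replaces $d_i$ by $-d_i$. If the new value exceeds $a_{j+1}$, then either $i$ was high and not selected, or it was low and selected. Thus (11) holds at $j+1$ unless there are more than $s_{j+1}$ mistakes.

For integers $w$ with $s_{j+1}<w\le m$, we have $\log(em/w)\le2^{j+1}$ and $w\log(em/w)\ge\log(em)$. By Lemma 4.4, the probability of more than $s_{j+1}$ mistakes is at most
$$\sum_{w>s_{j+1}}\binom mwe^{-xw}\le\sum_{w=s_{j+1}+1}^m e^{-(t'+1)2^{j+1}w}\le(em)^{-t'}\sum_{w\ge1}e^{-2w}\le(2m)^{-t'}.$$

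**Conclusion.** By a union bound and the choice of $t'$, with probability at least $1-(2m)^{-t}$, (11) holds with $j=J$ at every level. Since $s_J=0$, a final guess $z_i=1$ implies $\mu_i\ge\tau-\eta r/2$. Likewise $z_i=-1$ implies $\mu_i\le\tau+\eta r/2$.

Apply these facts at the level $\hat\mu_i$ and at the next level, using $|\mu_i|\le r$ at the endpoints. This gives $|\hat\mu_i-\mu_i|\le\eta r$. ∎

### A.4 Analysis of the Balancing Algorithm

Write $\operatorname{osc}(u)=\max_iu_i-\min_iu_i$, and let $\eta$ be the constant of Section 2.

**Lemma A.2.** *Fix $\beta$, and suppose $u=\beta^*-\beta$ satisfies $\operatorname{osc}(u)\le2Br$ with $r\le1$. Then the sign vectors of any group of users are independent and $r$-biased. If $\mu$ is their target mean and $\|\hat\mu-\mu\|_\infty\le\eta r$, then $\operatorname{osc}(u-\hat\mu)\le2B(1-\eta)r$.*

*Proof.* Let $D_l$ consist of the observed set and its ordering. The pairs are disjoint, so the signs are independent given $D_l$. We can rewrite (2) as
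$$R_{lij}=\mathbf 1\{X_{li}\ne X_{lj}\}\big(\mathbf 1\{X_{li}=0\}-\sigma(\beta_i-\beta_j)\big).$$
Under (1), $\Pr(X_{li}=0\mid X_{li}\ne X_{lj})=\sigma(\beta^*_i-\beta^*_j)$ and $\Pr(X_{li}\ne X_{lj})\ge\sigma(-2B)$. Both $\beta^*_i-\beta^*_j$ and $\beta_i-\beta_j$ lie in $[-4B,4B]$. By the mean value theorem, for a pair $(i,j)$,
$$\mathbb E[\xi_{li}\mid D_l]=w_{lij}(u_i-u_j),\qquad12\eta\le w_{lij}\le\frac1{4B}.$$
This shows that the vectors are $r$-biased.

Let $q_{lij}$ be the probability that user $l$ forms the ordered pair $(i,j)$. Suppose $N$ items are observed, including $i$ and $j$. The pair is then formed with probability $\lfloor N/2\rfloor/(N(N-1))\ge1/(2N)$. By Jensen's inequality and $mp\ge1$,
$$q_{lij}\ge\frac{p^2}{2(2+mp)}\ge\frac p{6m}.$$
Also $\sum_jq_{lij}\le p$.

For $i\ne j$, let $M_{ij}$ be the average of $q_{lij}w_{lij}/p$ over the group, and set $M_{ii}=1-\sum_{j\ne i}M_{ij}\ge3/4$. Then $M$ is a Markov matrix with all entries at least $2\eta/m$, and $u-\mu=Mu$. Subtracting $2\eta/m$ from each entry shows that $\operatorname{osc}(Mu)\le(1-2\eta)\operatorname{osc}(u)$. Hence
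$$\operatorname{osc}(u-\hat\mu)\le2B(1-2\eta)r+2\eta r\le2B(1-\eta)r.\qquad∎$$

If the observation probabilities only lie in $[p/B,p]$, the lower bound on $q_{lij}$ loses a factor $B^2$. The same proof then works with $\eta/B^2$ in place of $\eta$.

*Proof of Theorem 3.1.* Each user belongs to at most one group, and sign vectors are formed row by row. Privacy therefore follows from Theorem 4.2.

Put $t_h=12+2\log(H-h)/\log(2m)$. Give group $h$ the size required by (5) with $r=r_h$ and $t=t_h$.

Initially $\operatorname{osc}(\beta^*-\beta)\le2B=2Br_0$. Apply Lemma A.2 and Theorem 4.2 in each round, conditionally on the earlier rounds. The total failure probability is at most
$$\sum_h(2m)^{-12}(H-h)^{-2}\le m^{-10}.$$
Outside this event, $\operatorname{osc}(\beta^*-\hat\beta)\le2Br_H\le\alpha$. The entries of $\beta^*-\hat\beta$ sum to zero, so $\|\hat\beta-\beta^*\|_\infty\le\alpha$.

It remains to add the group sizes. We have
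$$H\le C\log(1/\alpha),\qquad t_h\le14(H-h),\qquad\frac1{r_h}\le\frac{2B}\alpha(1-\eta)^{H-1-h}.$$
By this geometric decay, the first two terms of (5) sum to at most $C$ times the first two terms of (3).

The third term sums to $(m/\epsilon)\sum_ht_h$. If $H\le m$, then $t_h\le14$ and this is at most $Cm\log(1/\alpha)/\epsilon$. If $H>m$, it is at most $14H^3/\epsilon\le C/(\epsilon\alpha)$. In both cases the total is at most $C\,N(\alpha,\epsilon)$. ∎

*Proof of Corollary 4.3.* Suppose the current estimate $b$ satisfies $\|\vartheta-b\|_\infty\le\rho$. For fresh samples $Y_l$, put $\xi_{li}=\operatorname{sign}(Y_{li}-b_i)$. These vectors are $r$-biased with $p=1$ and $r=\min\{1,\rho\}$. Their mean is $\mu_i=2\Phi(\vartheta_i-b_i)-1$, where $\Phi$ is the standard normal distribution function.

If $|\vartheta_i-b_i|\ge\rho/2$, then $|\mu_i|\ge r/3$. Theorem 4.2 with $\eta=1/4$ therefore finds the sign of $\vartheta_i-b_i$ for all such $i$. Adding $(\rho/4)\operatorname{sign}(\hat\mu_i)$ to each $b_i$ reduces the error bound to $3\rho/4$. Start from $b=0$ and $\rho=B$, and add the costs and failure probabilities as in the preceding proof. ∎

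## B Proof of Top-$K$ Recovery Guarantee

**Lemma B.1.** *If $j\ge1$ independent signs each have mean at least $\rho>0$, then the sign of their sum has expectation at least $c\min\{1,\rho\sqrt j\}$.*

*Proof.* By monotonicity, we may assume all means equal $\min\{\rho,1/(2\sqrt j)\}$. For $j=2a+1$, the expectation vanishes when the common mean $x$ is zero. Its derivative in $x$ is $j\binom{2a}a4^{-a}(1-x^2)^a$, which is at least $c\sqrt j$ on $[0,1/(2\sqrt j)]$.

For even $j$, the sign of the sum is the average of the $j$ signs obtained by deleting one summand. The claim follows from the odd case. ∎

*Proof of Theorem 3.3.* The loss has sensitivity $2$, so $\hat S$ is $\epsilon$-DP.

Fix $S$ with $|S\setminus S^*|=s\ge1$, and match the items of $S\setminus S^*$ with those of $S^*\setminus S$. Then $c_l(S)-c_l(S^*)$ is a sum of $s$ independent variables in $\{-1,0,1\}$. Each is nonzero with probability in $[cp,2p]$ and has mean at least $cp\Delta$. Its mean given that it is nonzero is therefore at least $c\Delta$.

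By the Paley–Zygmund inequality, with probability at least $c\min\{1,sp\}$, at least $\max\{1,csp\}$ of these variables are nonzero. Lemma B.1 gives
$$\mathbb E\operatorname{sign}\big(c_l(S)-c_l(S^*)\big)\ge2c_1g_s,\qquad g_s=\min\{1,\Delta\sqrt{sp},\Delta sp\},$$
for a constant $c_1>0$. This sign has variance at most $\min\{1,2sp\}$, and $g_s\le\min\{1,sp\}$. By Bernstein's inequality,
$$\sum_l\operatorname{sign}\big(c_l(S)-c_l(S^*)\big)\ge c_1ng_s\tag{12}$$
except with probability $\exp(-c_2n\min\{1,\Delta^2sp\})$.

Let $E_s=s\log(em/s)$. At most $e^{2E_s}$ sets $S$ have $|S\setminus S^*|=s$. For $1\le s\le K$,
$$\log(em)\le E_s\le E_K,\qquad\sqrt s\log(em/s)\le2\sqrt K\log(em/K).$$
Thus $n\ge C\,N_K$ ensures that both $c_2n\min\{1,\Delta^2sp\}$ and $c_1\epsilon ng_s/4$ are at least $15E_s$.

By a union bound, (12) holds for all $S\ne S^*$ except with probability $\sum_se^{-13E_s}$. On this event $\operatorname{loss}(S)\ge c_1ng_s$, and antisymmetry gives $\operatorname{loss}(S^*)=0$. The mechanism then errs with probability at most $\sum_se^{-13E_s}$. The total failure probability is at most $2m(em)^{-13}\le m^{-10}$. ∎

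## C Proofs of Lower Bounds

Set all abilities to zero, and let $P_\beta$ be the law of one row. Using $\sigma'\le1/4$, independence across items and Pinsker's inequality,
$$\operatorname{KL}(P_\beta\|P_{\beta'})\le\frac p8\|\beta-\beta'\|_2^2,\qquad\operatorname{TV}(P_\beta,P_{\beta'})\le\min\Big\{1,\frac p4\|\beta-\beta'\|_1,\frac{\sqrt p}4\|\beta-\beta'\|_2\Big\}.\tag{13}$$

### C.1 A Packing Inequality

The next lemma is a form of the standard packing argument (Hardt and Talwar, 2010; Karwa and Vadhan, 2018; Acharya et al., 2021).

**Lemma C.1.** *Let $P_0,\dots,P_N$ be row distributions, with $N\ge1$, $\operatorname{KL}(P_a\|P_0)\le\chi$ and $\operatorname{TV}(P_a,P_0)\le\tau$. Suppose an $(\epsilon,\delta)$-DP algorithm with $\delta\le\epsilon/(3N)$ identifies each $P_a$ from $n$ independent rows with probability at least $2/3$. Then*
$$n\ge c\log(2N)\max\{1/\chi,\ 1/(\epsilon\tau)\}.$$

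*Proof.* Some $a\ge1$ is output with probability at most $1/(3N)$ under $P_0$. By data processing,
$$n\chi\ge\tfrac23\log(2N)-\tfrac13\log3\ge c\log(2N).$$

Now fix all rows but one, and let $f$ be the probability of outputting $a$ as a function of that row. Privacy gives $\max f-\min f\le2\epsilon\min f+\delta$. Therefore
$$\mathbb E_{P_a}f+\frac\delta{2\epsilon}\le(1+2\epsilon\tau)\Big(\mathbb E_{P_0}f+\frac\delta{2\epsilon}\Big).$$
Changing the laws of the rows one at a time yields $2/3\le e^{2\epsilon\tau n}/(2N)$. Hence $2\epsilon\tau n\ge\log(4N/3)\ge c\log(2N)$. ∎

### C.2 Estimation Error Lower Bound

*Proof of Theorem 3.4.* Let $d=\lfloor m/2\rfloor$. Consider $\beta=(b,-b)$ with $b\in[-1,1]^d$, appending a zero if $m$ is odd. An estimator with error at most $\alpha$ identifies the members of any family that is $3\alpha$-separated in $\ell_\infty$.

**The logarithmic terms.** Use $b=0$ and $b=3\alpha e_a$ for $a\in[d]$. By (13), Lemma C.1 applies with $N=d$, $\chi\le Cp\alpha^2$ and $\tau\le Cp\alpha$. It gives $n\ge c\log m/(p\alpha^2)$ and $n\ge c\log m/(p\epsilon\alpha)$.

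**The last term, for $\delta=0$.** Use $b\in(3\alpha\mathbb Z\cap[-1,1])^d$. Each coordinate has at least $\max\{3,1/(3\alpha)\}\ge\alpha^{-1/2}$ possible values. Lemma C.1 with $\tau=1$ gives $n\ge cm\log(1/\alpha)/\epsilon$.

**The square-root term.** We use fingerprinting (Bun et al., 2014) in the score form of Cai et al. (2023). Put $\rho=4\alpha$, and draw $b$ uniformly from $[-\rho,\rho]^d$. Let $\hat b$ be the first $d$ coordinates of $\hat\beta$, clipped to this cube. The accuracy assumption gives
$$\mathbb E[\hat b_ib_i\mid b]\ge0.9b_i^2-\alpha|b_i|-0.1\rho|b_i|,$$
and hence
$$\mathbb E\langle\hat b,b\rangle\ge d\rho^2/8.\tag{14}$$

Let $Z_{li}=\partial_{b_i}\log P_\beta(X_l)$. Given $b$, these variables are independent and centered, with $\mathbb EZ_{li}^2\le p/2$ and $\mathbb E|Z_{li}|\le p$. Put $w_i=(\rho^2-b_i^2)/2$, which vanishes at $b_i=\pm\rho$. Integration by parts gives
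$$\mathbb E\langle\hat b,b\rangle=\sum_i\mathbb E\big[w_i\,\partial_{b_i}\mathbb E[\hat b_i\mid b]\big]=\sum_l\mathbb EW_l,\qquad W_l=\sum_iw_i\hat b_iZ_{li}.$$

Define $W_l'$ in the same way, but compute $\hat b$ after replacing row $l$ by an independent copy. Given $b$, this estimate is independent of $Z_l$. Since $|w_i\hat b_i|\le\rho^3/2$, we have $\mathbb EW'_l=0$ and $\mathbb E|W'_l|\le\rho^3\sqrt k/4$.

Both $|W_l|$ and $|W_l'|$ are at most $\rho^3\|Z_l\|_1/2$. Condition on $b$ and the two neighboring datasets, and apply the privacy inequality to the positive and negative parts. This gives
$$\mathbb EW_l\le\mathbb EW_l'+(e^\epsilon-1)\mathbb E|W'_l|+\delta\rho^3\,\mathbb E\|Z_l\|_1\le\tfrac12\rho^3(\epsilon\sqrt k+\delta k)\le\rho^3\epsilon\sqrt k.$$
Together with (14),
$$n\ge\frac d{8\rho\epsilon\sqrt k}\ge c\,\frac{\sqrt{mp}}{p\epsilon\alpha}.\qquad∎$$

### C.3 Top-$K$ Recovery Lower Bound

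*Proof of Theorem 3.5.* For $|S|=K$, let $\beta^S=\Delta(\mathbf 1_S-(K/m)\mathbf 1)$. This vector is admissible, has gap $\Delta$, and has top set $S$.

First use a fixed set together with the $m-K$ sets obtained by replacing one specified member. By (13), $\chi\le p\Delta^2/4$ and $\tau\le p\Delta/2$. Lemma C.1 gives $n\ge c\log m/(p\Delta^2)$ and $n\ge c\log m/(p\epsilon\Delta)$.

Next use all $\binom mK$ sets. Now $\tau\le\min\{1,\Delta\sqrt{Kp}\}$. Since $K\le m/2$, we have $\log\binom mK\ge cK\log(em/K)$. Lemma C.1 gives
$$n\ge c\,\frac{K\log(em/K)}\epsilon\max\Big\{1,\frac1{\Delta\sqrt{Kp}}\Big\},$$
which supplies the remaining terms of $N_K$. ∎

## D The Polynomial-Time Private Algorithm

We use two known results.

- **Matrix Chernoff bound** (Tropp, 2012). Let $Y$ be a sum of independent positive semidefinite $m\times m$ matrices of norm at most $R$, with $\|\mathbb EY\|\le A$. With probability at least $1-me^{-\ell}$, we have $\|Y\|\le A+C(\sqrt{AR\ell}+R\ell)$.
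- **Log-concave sampling** (Applegate and Kannan, 1991; Bassily et al., 2014). Let $f$ be concave and $\Gamma$-Lipschitz on a cube in $[-1,1]^m$. One can sample with density within a factor $e^{\pm\zeta}$ of the density proportional to $e^f$, in time polynomial in $m$, $\Gamma$ and $1/\zeta$. Evaluations of $f$ to inverse-polynomial accuracy suffice.

*Proof of Theorem 4.5.* In this proof, $C$ denotes an absolute constant. Let $\gamma\le1/10$ be a small constant depending only on $\eta$. Set
$$\Lambda=\sqrt{kL}+L+rk,\quad\lambda=\gamma/\Lambda,\quad\kappa=\gamma\min\{\epsilon,r/\lambda\},\quad\omega=np(1+r/\lambda).$$
By (8), we may assume $npr^2\ge\ell$ and $n\ge1/(\gamma r)$.

**Step 1: Privacy and running time.** The constraint $V\succeq vv^\top$ places each summand of (7) in $[0,1]$. So $G$ has sensitivity one, and exact sampling is $2\kappa$-DP, with $2\kappa\le\epsilon/2$.

The objective in (7) is jointly concave in $(v,V)$, and the feasible set is convex. Thus $G$ is concave on $[-1,1]^m$ and can be evaluated by semidefinite programming. On that cube $|G|\le n+\omega m$, so $G$ is $C(n+\omega m)$-Lipschitz on $[-\lambda,\lambda]^m$.

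Sampling with $\zeta=\epsilon/4$ therefore takes polynomial time and is $\epsilon$-DP. It at most doubles the probability of any event, so it remains to analyze exact sampling.

**Step 2: The score is explicit on typical data.** Define
$$\psi(y)=\min\{1,(y+\tfrac12)^2\},\qquad G_0(v)=\sum_l\psi(\langle v,\xi_l\rangle)-\omega\|v\|_2^2,\qquad\Sigma=\sum_l\xi_l\xi_l^\top.$$
At $V=vv^\top+V'$ with $V'\succeq0$, the objective in (7) is at most $G_0(v)+\operatorname{tr}((\Sigma-\omega I)V')$. Equality holds at $V'=0$. Hence $G=G_0$ whenever $\|\Sigma\|\le\omega$.

The matrix $\mathbb E\xi_l\xi_l^\top$ has diagonal entries $p$ and off-diagonal entries of magnitude at most $p^2r^2$. So $\|\mathbb E\Sigma\|\le np(1+kr^2)$.

Put $k'=2k+L$. The scalar Chernoff bound gives $\Pr(|T_l|>k')\le e^{-L}$. Apply the matrix Chernoff bound to the matrices $\xi_l\xi_l^\top\mathbf 1\{|T_l|\le k'\}$, and use $\ell\le npr^2$. With probability at least $1-(m+1)e^{-\ell}$,
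$$\|\Sigma\|\le np+Cnpr(\sqrt{k'}+rk')\le np(1+Cr\Lambda)\le\omega,$$
provided $\gamma$ is small enough. It thus suffices to analyze the mechanism that uses $G_0$ on every input, and to add $(m+1)e^{-\ell}$ to its failure probability.

**Step 3: The marginal density.** Let $P(v)$ be the marginal output density of the $G_0$ mechanism. The function $\psi$ takes values in $[0,1]$ and is $2$-Lipschitz. So Lemma A.1 applies with $\epsilon_1=2\kappa$ and $\epsilon_2=8\kappa\lambda$.

The density $P$ is a finite mixture of positive Lipschitz functions. On any line parallel to the $i$-th axis, apart from finitely many points,
$$\partial_i\log P(v)=\kappa\Big(\sum_l\mathbb E_v\big[\xi_{li}\psi'(\langle v,\xi_l\rangle)\big]-2\omega v_i\Big).\tag{15}$$

Fix $v$ and $l$, and put $y=\sum_{j\ne i}v_j\xi_{lj}$. Given $i\in T_l$, the rest of the support has size at most $k'$ except with probability $e^{-L}$. Hoeffding's inequality, conditionally on $D_l$, then gives
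$$|y|\le\lambda\big(rk'+\sqrt{2k'L}\big)\le3\gamma,$$
except with total conditional probability $3e^{-L}$.

Let $\bar y=y\mathbf 1\{|y|\le3\gamma\}$. When $|y|\le3\gamma$, we have $|\langle v,\xi_l\rangle|<1/2$, so
$$\xi_{li}\psi'(\langle v,\xi_l\rangle)=\xi_{li}(1+2\bar y)+2v_i|\xi_{li}|.$$
Otherwise the two sides differ by at most $4|\xi_{li}|$. By Lemma A.1(c), this discrepancy contributes at most $Cpe^{-L}\le Cp/n\le Cp\gamma r$ to the posterior expectation.

Conditional independence gives $|\mathbb E[\xi_{li}\bar y]|\le3p\gamma r$. Now apply Lemma A.1(a) and (b), using $\mathbb E|\xi_{li}|=p$, $\kappa\le\gamma$ and $\kappa\lambda\le\gamma r$. We obtain
$$\big|\mathbb E_v[\xi_{li}\psi'(\langle v,\xi_l\rangle)]-\mathbb E\xi_{li}-2pv_i\big|\le Cp\gamma r.$$
Substitute this into (15), and recall that $\hat\mu_i=2rv_i/\lambda$. For small enough $\gamma$,
$$\left|\frac{\partial_i\log P(v)}{\kappa np}-(\mu_i-\hat\mu_i)\right|\le\frac{\eta r}8.\tag{16}$$

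**Step 4: Tails.** Put $w=\eta r/4$, and condition on all output coordinates other than $i$. By (16), the log-density of $\hat\mu_i$ has slope at most $-\kappa\lambda npw/(4r)$ on $[\mu_i+w,2r]$. Comparing the density at $z\ge\mu_i+2w$ with the density at $z-w$ gives
$$\Pr(\hat\mu_i>\mu_i+2w)\le\exp(-\kappa\lambda np\eta^2r/64).$$
Since $\kappa\lambda\ge\gamma^2\min\{r,\epsilon/\Lambda\}$, condition (8) makes this at most $e^{-\ell}$. The lower tail is bounded in the same way.

Combining the four steps, the failure probability is at most $2(3m+1)e^{-\ell}\le(2m)^{-t}$. ∎

*Proof of Theorem 3.2.* Use Theorem 4.5 in Algorithm 1, with the same $r_h$ and $t_h$ as in Section A.4. The support of each sign vector is the user's observed set, so the inclusion probabilities are exactly $p$. Privacy and accuracy follow as before, provided the groups fit within $n$ users.

The hypothesis implies $n\ge\max\{m,1/\alpha\}$. Hence $H$, the quantities $\ell_h=15\log(2m)+2\log(H-h)$, and the corresponding values of $L$ are all at most $C\log n$. By (8), group $h$ needs at most
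$$C\ell_h\left(\frac1{pr_h^2}+\frac{\sqrt k\log n}{p\epsilon r_h}+\frac m\epsilon\right)$$
users. By the geometric decay used in Section A.4, the first term sums to at most $C\log m/(p\alpha^2)$. The second sums to at most $C\sqrt k\log^2n/(p\epsilon\alpha)$, and the third to at most $Cm\log^2n/\epsilon$. These add up to the stated bound. ∎
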